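# A Fixed Number of Sensors Reconstructs the Physical State of Generic Mass–Spring Lattices and 4-Connected Triangular Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent adaptive observers of physical states assume that the physical parameters can be expressed rationally through the transfer function coefficients. This property is proved for several classes of arbitrarily large undamped mass–spring networks. The graph is known, all masses and stiffnesses are unknown, and a single actuator is collocated with a sensor. Four suitably placed displacement sensors suffice for every 4-connected planar triangular mesh, $d+1$ for every $d$-dimensional rectangular lattice, and three for every asymmetric triangle-free 3-connected cubic graph. Each number is within one of the minimum (for lattices, when the sides are long enough). The main tool turns rank conditions on subnetworks into global uniqueness. For almost all parameter values, noise-free measurements and bounded trajectories, one jump of the input then ensures exponential reconstruction of the physical state and of a disturbance from a known exosystem.

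## I. Introduction

The adaptive observers of *Carroll* and *Lindorff* [1], *Lüders* and *Narendra* [2] and *Kreisselmeier* [3] work in canonical coordinates. *Glushchenko* and *Lastochkin* [4]–[6] showed how to estimate the physical coordinates instead, together with a disturbance. Their design needs two properties of the map from physical parameters to transfer function coefficients: a Jacobian of full rank, and an inverse that splits into a numerator and a denominator (see Hypothesis 1 of [5] and the rank condition preceding it). In [5] both are assumed, and the example is a chain of two masses. In [6] such hypotheses are said to hold for most physical models. The question studied here is whether they hold for large models, and how many sensors this takes.

A mass–spring chain is determined by its response at one end [7]. For general graphs, *Burgarth* and *Maruyama* [8] and *van Waarde*, *Tesi* and *Camlibel* [9] proved identifiability when the accessible vertices form a zero forcing set. The size of such a set is at least the treewidth [10], so it is at least $\sqrt n$ on a square grid with $n$ vertices. *Blåsten*, *Isozaki*, *Lassas* and *Lu* [11] recover the graph as well, under a two-points condition; for lattices they use two whole sides. These results cover all parameter values, but their sensor sets grow with the size of a mesh or lattice.

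We show that this growth disappears once a null set of parameters is excluded. The difficulty is global uniqueness. A Jacobian of full rank leaves finitely many candidate networks, and their physical states can differ (Section IV). We remove this ambiguity by using rank conditions for networks with vertices deleted.

That step is modelled on the theorem of *Tanigawa* [12] that vertex-redundantly rigid graphs are globally rigid. Our rank tests use leading terms, as in the tropical method of [13]. One of them resembles the Henneberg extension of rigidity theory and the inductive construction of [14], and uses the relation between disjoint paths and generic rank (see, e.g., [15]). The observer follows [4], [5] and the mixing procedure of [16]. The contribution is the proof that the inverse it needs exists.

Throughout, $G=(V,E)$ is a simple graph and $S\subseteq V$ is the set of *sensors*. The vertices of $H=V\setminus S$ are *hidden*. The neighbours of $v$ form the set $\Gamma(v)$, and the neighbours of a set are the outside vertices adjacent to it. The span of the unit vectors $e_v$, $v\in B$, is $\mathbb C^B$. A list of numbers is *generic* if it is algebraically independent over $\mathbb Q$.

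**Definition 1.** *Let $\mathcal L(G)$ be the space of complex symmetric matrices $X$ with $X_{ab}=0$ for distinct nonadjacent $a,b$. Such a matrix is generic if its $|V|+|E|$ free entries are. Its moments are the entries of $(X^j)_{SS}$, $j\ge0$. The pair $(G,S)$ has full rank if the field $\mathbb K$ generated by the moments of a generic $X$ has transcendence degree $|V|+|E|$.*

Equivalently, the entries of $X$ are algebraic over $\mathbb K$, or the Jacobian of the moments has full column rank at some point. In a pair of full rank, every component contains a sensor.

**Definition 2.** *A set $B\subseteq V$ is linked to $S$ if there are $|B|$ vertex-disjoint paths from $B$ to $S$. Paths of length zero are allowed.*

## II. Problem Statement

Let $G$ be known and connected, with $n$ vertices. Vertex $v$ carries a mass $m_v>0$ with scalar displacement $q_v$, and edge $ab$ carries a spring of stiffness $k_{ab}>0$:

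$$
M\ddot q+Kq=e_ou+e_r\delta,\qquad y=q_S, \tag{1}
$$

$$
M=\mathrm{diag}\{m_v\},\qquad K=\sum_{ab\in E}k_{ab}(e_a-e_b)(e_a-e_b)^{\rm T}.
$$

The actuated vertex $o\in S$ and the disturbed vertex $r\in V$ are known and arbitrary. The initial state and all $n_\theta=n+|E|$ parameters $\theta=(m,k)$ are unknown. The signals $u$ and $y$ are measured without noise.

**Assumption 1.** *The input is piecewise continuous, and $u$, $q$, $\dot q$ are bounded.*

**Assumption 2.** *The disturbance is $\delta=h^{\rm T}x_\delta$, where $\dot x_\delta=\mathcal A_\delta x_\delta$. The pair $(h^{\rm T},\mathcal A_\delta)$ is known and observable, and $x_\delta\in\mathbb R^{n_\delta}$ is unknown and bounded.*

**Assumption 3.** *On some interval $(0,t_e)$ the input satisfies no nontrivial homogeneous linear differential equation with constant coefficients, in the sense of distributions.*

Solutions of such equations are analytic, so one jump of $u$ is enough for Assumption 3.

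With $z$ standing for the square of the Laplace variable, write

$$
e_s^{\rm T}(zM+K)^{-1}e_o=\frac{\beta_s(z)}{\chi(z)},\qquad \chi(z)=\det(zI+M^{-1}K). \tag{2}
$$

Let $\chi=z^n+\sum_{i<n}\alpha_iz^i$ and $\beta_s=\sum_{i<n}\beta_{si}z^i$. Let $\psi(\theta)$ collect the $\alpha_i$ and the $\beta_{si}$, $s\in S$. We call $(G,S)$ *rationally identifiable* if every component of $\theta$ is a rational function of $\psi(\theta)$. This is the counterpart of Hypothesis 1 of [5], with all coefficients available instead of a selection of $n_\theta$ of them.

**Goal.** Find sensor sets, of size independent of $n$, that make $(G,S)$ rationally identifiable. Then construct an observer whose estimates of $\theta$ and $x_e=\mathrm{col}\{q,\dot q,x_\delta\}$ converge exponentially.

## III. Main Result

Subsection A establishes the rational inverse, and Subsection B uses it in the observer. All proofs are collected in the Appendix.

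### A. Parametrization

Networks with equal responses will be compared through the relations

$$
X'=QXQ^{\rm T},\qquad Q^{\rm T}Q=I,\qquad Qe_s=e_s\quad(s\in S), \tag{3}
$$

where $Q$ may be complex.

**Lemma 1.** *Let $G$ be any graph and let $X\in\mathcal L(G)$ be generic.*

*(a) If $G$ is connected, then $X$ has simple eigenvalues and its eigenvectors have no zero entry.*

*(b) Suppose every component contains a sensor. Then the vectors $X^je_s$, $s\in S$, span $\mathbb C^V$. Every symmetric $X'$ of the same size with the same moments satisfies (3) for a unique $Q$, whose entries lie in $\mathbb Q(X,X')$.*

*(c) Full rank is preserved when $S$ is enlarged. It is unaffected by edges inside $S$ and by sensors without hidden neighbours. If $(G-s,S\setminus s)$ has full rank for some $s\in S$, so does $(G,S)$.*

The next lemma reduces the physical problem to this setting. Choose square roots $\mu_v$ of the masses and an auxiliary number $\sigma$, and put

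$$
X=\sigma I-M^{-1/2}KM^{-1/2},\qquad M^{1/2}=\mathrm{diag}\{\mu_v\}. \tag{4}
$$

**Lemma 2.** *Let $G$ be connected and let $\theta$ be generic.*

*(a) The rank of $\nabla\psi(\theta)$ equals the transcendence degree of $\mathbb K$. The polynomials $\chi$ and $\beta_o$ are coprime.*

*(b) Let $\theta'\in\mathbb C^{n_\theta}$ be generic with $\psi(\theta')=\psi(\theta)$. For suitable $\sigma$ and square roots, the matrices (4) of $\theta$ and $\theta'$ are generic and satisfy (3). If $Q$ is diagonal, then $\theta'=\theta$.*

*(c) Suppose that $(G,S)$ has full rank and that (3), for generic $X,X'\in\mathcal L(G)$, forces $Q$ to be diagonal. Then $(G,S)$ is rationally identifiable.*

Thus Definition 1 expresses the Jacobian condition of [5]. It can be verified from the graph.

**Lemma 3.** *Each of the following implies that $(G,S)$ has full rank.*

*(a) The graph is connected, and its edges can be given positive integer lengths so that the shortest path from each vertex to each sensor is unique and every edge lies on one of these paths.*

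*(b) For some hidden $v$, the pair $(G-v,S)$ has full rank, and $\Gamma(v)$ is nonempty and linked to $S$ in $G-v$.*

*(c) The graph is connected and plane, $S$ lies on the outer face, $|S|\ge3$, and every nonempty set of hidden vertices has at least three neighbours.*

We now pass from rank to uniqueness. Given (3), call $v$ *resolved* if $Qe_v=\pm e_{\pi(v)}$ for some vertex $\pi(v)$, and *fixed* if also $\pi(v)=v$. Sensors are fixed.

**Lemma 4.** *Let generic $X,X'\in\mathcal L(G)$ satisfy (3). Let $D$ be a set of resolved vertices such that $(G-D,S\setminus D)$ and $(G-\pi(D),S\setminus D)$ have full rank. Then, for every $v\in D$,*

$$
Q\,\mathbb C^{\Gamma(v)\setminus D}=\mathbb C^{\Gamma(\pi(v))\setminus\pi(D)}. \tag{5}
$$

*If $G$ is triangle-free, all neighbours of $v$ are resolved.*

Zero forcing advances from a vertex only when it has a single unresolved neighbour. Lemma 4 treats all its neighbours at once. The reason is that the rest of the network already determines $Q$ up to finitely many choices, so $Q$ cannot depend on the couplings at $v$.

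**Theorem 1.** *Let $G$ be connected and triangle-free, and let $(G-v,S\setminus v)$ have full rank for every $v\in V$. Then $(G,S)$ is rationally identifiable if and only if no nontrivial automorphism of $G$ fixes every sensor.*

The next theorem has no rank hypothesis. A *triangular mesh* is a 2-connected plane graph whose bounded faces are triangles.

**Theorem 2.** *A connected network is rationally identifiable in each of the following cases.*

*(a) **Meshes.** $G$ is a 4-connected triangular mesh. The set $S$ consists of four consecutive boundary vertices or, if the boundary is a triangle, of the four vertices of two adjacent faces. The conclusion also holds for any triangular mesh in which $S$ lies on the boundary and contains both ends of a boundary edge, provided every nonempty set of hidden vertices has at least four neighbours.*

*(b) **Lattices.** $G$ is the nearest-neighbour graph on $\prod_{i=1}^d\{0,\dots,n_i-1\}$, with $d\ge2$ and $n_i\ge2$. The set $S$ consists of the $d$ neighbours of the origin and the opposite corner.*

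*(c) **Cubic graphs.** $G$ is 3-regular, 3-connected and triangle-free. The set $S$ consists of the vertices of any two-edge path, and no nontrivial automorphism fixes all three.*

*(d) **Grown networks.** $V=\{1,\dots,n\}$ and $S=\{1,\dots,N\}$. For some $g\ge2$, every $v>N$ has exactly $g$ neighbours smaller than itself. These form a set $P(v)$, and*

$$
P(w)\not\subseteq P(v)\cup\{v\}\qquad\text{for all }N<v<w. \tag{6}
$$

**Corollary 1.** *Let $N\ge g\ge3$. Start from a connected graph on $N$ sensors, and attach each new vertex to an independent, uniformly chosen set of $g$ earlier vertices. With probability at least*

$$
1-\frac{g(g+1)}{g-2}\binom{N-1}{g-2}^{-1},
$$

*the network is rationally identifiable at every size $n$. For $N=g+2$ this bound equals $1-6/((g-1)(g-2))$.*

The following lower bound applies to observers of any kind.

**Proposition 1.** *Let $N=|S|$ and $|E|>Nn-N(N+1)/2$. Then every parameter set of full measure contains two vectors $\theta\ne\theta'$ with the following property. For zero initial states, $\delta=0$ and some common input, both networks satisfy Assumptions 1–3 and have the same output, while $q(t)-q'(t)$ does not tend to zero.*

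Edge counts now give the following bounds, wherever the sensors are placed.

| Network | Number of edges | Sensors necessary | Sensors sufficient |
|---|---|---|---|
| 4-connected triangular mesh | $>2n-3$ | $3$ | $4$ |
| Lattice with $\sum 1/n_i\le1$ | $\ge(d-1)n$ | $d$ | $d+1$ |
| Cubic graph as in (c) | $3n/2$ | $2$ | $3$ |
| Grown network as in (d), $n>gN$ | $>(g-1)n$ | $g$ | $N$ |

### B. Identification and Observation

Let $p=d/dt$, $\gamma(p)=\det(pI-\mathcal A_\delta)$ and $\nu=2n+n_\delta$. Introduce the proper stable filters

$$
F_i=\frac{p^{2i}\gamma(p)}{(p+1)^\nu},\qquad 0\le i\le n,
$$

with zero initial states. Write (1) together with the exosystem as $\dot x_e=A_e(\theta)x_e+B_e(\theta)u$, $y_o=C_e^{\rm T}x_e$.

**Lemma 5.** *Let Assumptions 1–3 hold. For $\theta$ outside the zero set of a nonzero polynomial, the pair $(C_e^{\rm T},A_e)$ is observable, and there are constants $c_{sj}$ such that, for $s\in S$,*

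$$
F_n[y_s]=\sum_{i<n}\bigl(\beta_{si}F_i[u]-\alpha_iF_i[y_s]\bigr)+\sum_{j<\nu}c_{sj}t^je^{-t}. \tag{7}
$$

*If (7) is stacked as $\zeta=\bar\varphi^{\rm T}\mathrm{col}\{\psi,c\}$, then $\int_0^{t_e}\bar\varphi\bar\varphi^{\rm T}d\tau$ is positive definite.*

Finite excitation therefore follows from Assumption 3. Put

$$
\varphi=\int_0^te^{-\tau}\bar\varphi\bar\varphi^{\rm T}d\tau,\qquad \Delta=\det\varphi,
$$

and let $\mathcal Y$ be the $\psi$-block of $\mathrm{adj}\{\varphi\}\int_0^te^{-\tau}\bar\varphi\zeta\,d\tau$. Then $\mathcal Y=\Delta\psi$.

Let $L(\theta)$ assign a fixed Hurwitz characteristic polynomial to $A_e-LC_e^{\rm T}$. By Ackermann's formula, $L$ is rational in $\theta$. Let $\kappa$ collect $\theta$ and the entries of $A_e$, $B_e$, $L$.

Rational identifiability gives a scalar polynomial $\mathcal G$ and a polynomial vector $\mathcal S$ with

$$
\mathcal G(\psi)\kappa=\mathcal S(\psi),\qquad \mathcal G(\psi(\theta))\not\equiv0.
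$$

They can be found offline by elimination. If $\ell$ bounds their degrees, then

$$
\mathcal M=\Delta^\ell\mathcal G(\mathcal Y/\Delta),\qquad \mathcal Y_\kappa=\Delta^\ell\mathcal S(\mathcal Y/\Delta)
$$

are polynomials in $(\Delta,\mathcal Y)$, so their evaluation needs no division. The observer is

$$
\dot{\hat\kappa}=-\mathcal M(\mathcal M\hat\kappa-\mathcal Y_\kappa),\qquad
\dot{\hat x}_e=\hat A_e\hat x_e+\hat B_eu-\hat L(C_e^{\rm T}\hat x_e-y_o), \tag{8}
$$

where $\hat A_e$, $\hat B_e$, $\hat L$ are read from $\hat\kappa$.

**Theorem 3.** *Let $(G,S)$ be rationally identifiable, for example any pair in Theorem 2, and let Assumptions 1–3 hold. For $\theta$ outside the zero set of a nonzero polynomial, and for all $\hat\kappa(0)$ and $\hat x_e(0)$, the errors $\hat\kappa-\kappa$ and $\hat x_e-x_e$ in (8) tend to zero exponentially. The rate may depend on $\theta$ and on the trajectory.*

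## IV. Example

The following exact example shows that full rank does not give uniqueness, even without symmetries. It also shows that the number four in Theorem 2(a) cannot be lowered for the whole class.

Let $G$ be the octahedron, with vertex $i+3$ opposite to vertex $i$. If three sensors do not form a face, joining them pairwise produces 13 edges. This exceeds the bound $3\cdot6-6=12$ for full rank from the proof of Proposition 1. By Lemma 1(c), such a placement fails.

So let $S=\{1,2,3\}$. This pair has full rank by Lemma 3(c), and only the identity automorphism fixes all three sensors. Take unit masses, and unit stiffnesses on the triangles $S$ and $H$. Let $Z$ be a cyclic permutation matrix of order three. Let the stiffnesses between $H$ (rows) and $S$ (columns) be

$$
B=Z+2Z^2\qquad\text{or}\qquad B'=2Z+Z^2.
$$

The matrix $Q_H=(2I-Z+2Z^2)/3$ is orthogonal, commutes with $K_{HH}$ and satisfies $Q_HB=B'$. Starting from rest, the two networks have the same output for every input, while $q'_H=Q_Hq_H$.

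The ambiguity persists for all nearby $\theta$. Let $b_1,b_2,b_3$ be the columns of $X_{HS}$ in (4). An orthogonal $Q_H$ preserves the zero pattern exactly when its $i$-th row is orthogonal to $b_i$ for each $i$. Given the first row $\rho\perp b_1$, take the other two along $\rho\times b_2$ and $\rho\times b_3$. They are mutually orthogonal when

$$
|\rho|^2\,b_2^{\rm T}b_3-(\rho^{\rm T}b_2)(\rho^{\rm T}b_3)=0.
$$

At the point above, $b_2^{\rm T}b_3=2$, so this is a nonzero quadratic form on the plane $b_1^\perp$. It has two distinct real zero directions, the first rows of $I$ and $Q_H$. Both persist under perturbation. By continuity, the second solution keeps positive entries on the edges and a positive $\sigma$-eigenvector. It therefore defines a second physical network with the same response.

## V. Conclusion

For the networks of Theorem 2, the rational inverse needed by the observers of [4]–[6] exists with a number of sensors that does not depend on the size of the network. Unlike the conditions of [8], [9], [11], the result allows a null set of exceptional parameters. In return, the sensor count is governed by the number of springs per mass: a square grid of any size needs at most three sensors.

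The results concern exact measurements. No bound is given on the size of $\mathcal G$ and $\mathcal S$ or on sensitivity to noise, and both should be expected to grow quickly with $n$. A combinatorial description of all rationally identifiable pairs is not obtained.

## Appendix

### A. Proof of Lemma 1

(a) Give the edges positive integer lengths $l_e$. Put $X_{vv}=d_v$ and $X_{ab}=\varepsilon^{l_{ab}}w_{ab}$, with indeterminates $d,w,\varepsilon$. These entries are algebraically independent, so algebraic statements about this matrix hold for every generic $X$.

Over $\mathbb Q(d,w)[[\varepsilon]]$ it has simple eigenvalues $\lambda_v=d_v+O(\varepsilon)$. The eigenvector $\phi^v=e_v+O(\varepsilon)$, normalized by $\phi^v_v=1$, satisfies

$$
\phi^v_a=\frac1{\lambda_v-d_a}\sum_{b\in\Gamma(a)}\varepsilon^{l_{ab}}w_{ab}\phi^v_b,\qquad a\ne v.
$$

Iteration expresses $\phi^v_s$ as a sum over walks from $s$ that stop on first reaching $v$. If the shortest path $\Pi$ from $s$ to $v$ is unique, the leading coefficient of $\phi^v_s$ is

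$$
\xi_{vs}=\prod_{e\in \Pi}w_e\prod_{a\in \Pi,\ a\ne v}(d_v-d_a)^{-1}\ne0. \tag{A1}
$$

Lengths that are distinct powers of two make all shortest paths unique. This proves (a).

(b) By (a), the vectors $X^je_s$ span the coordinates of the component of $s$. Choose a basis matrix $J$ among these vectors, and let $J'$ consist of the corresponding vectors $X'^je_s$.

The product $f^{\rm T}\tilde f$ of any two such vectors is a moment. Hence $J^{\rm T}J=J'^{\rm T}J'$, and $Q=J'J^{-1}$ is orthogonal. For $f=X^je_s$ and $f'=X'^je_s$ we have $J'^{\rm T}f'=J^{\rm T}f$, which gives $f'=Qf$. This implies (3). Conversely, (3) forces $QJ=J'$.

(c) Enlarging $S$ adds moments. The Schur complement identity

$$
\bigl([(zI-X)^{-1}]_{SS}\bigr)^{-1}=zI-X_{SS}-X_{SH}(zI-X_{HH})^{-1}X_{HS}
$$

shows that $\mathbb K$ is generated by $X_{SS}$ and the matrices $X_{SH}X_{HH}^jX_{HS}$. The latter do not involve $X_{SS}$, which proves the second assertion.

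For the third, $\mathbb K$ contains the moment field of $(G-s,S\setminus s)$. So all entries outside row and column $s$ are algebraic over $\mathbb K$. By (b) applied to $G-s$, the vectors $X_{HH}^jX_{Hs'}$, $s'\in S\setminus s$, span $\mathbb C^H$. Their products with $X_{sH}$ lie in $\mathbb K$, so $X_{sH}$ is algebraic over $\mathbb K$ too. ∎

### B. Proof of Lemma 2

(a) Take $\sigma$ transcendental over $\mathbb Q(\theta)$. By the matrix-tree theorem, $K$ has rank $n-1$. Thus $\sigma$ is an eigenvalue of $X$ with eigenspace spanned by $\mu=(\mu_v)$, and

$$
k_{ab}=\mu_a\mu_bX_{ab}. \tag{A2}
$$

Hence $(\theta,\sigma)$ is algebraic over $\mathbb Q(X,m_o)$. Counting transcendence degrees shows that $X$ is generic and that $m_o$ is transcendental over $\mathbb Q(X)$.

We have $(zM+K)^{-1}=M^{-1/2}((z+\sigma)I-X)^{-1}M^{-1/2}$. By Lemma 1(a),

$$
W(z):=[(zM+K)^{-1}]_{SS}=\sum_{j=1}^n\frac{f_jf_j^{\rm T}}{z-z_j},
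$$

with distinct $z_j$ and $f_{jo}\ne0$. In particular, $\chi$ and $\beta_o$ are coprime.

The vector $\psi$ determines column $o$ of $W$. It then determines all of $W$, because

$$
f_{js}f_{js'}=(f_{js}f_{jo})(f_{js'}f_{jo})/f_{jo}^2.
$$

It also determines the sensor masses, through $1/m_s=\lim_{z\to\infty}zW_{ss}(z)$. These formulas show that $\mathbb K(m_o)$ is algebraic over $\mathbb Q(\psi,\sigma)$.

Conversely, the poles and residues of $[(zI-X)^{-1}]_{SS}$ are algebraic over $\mathbb K$. One pole is $\sigma$, and its residue gives the ratios $m_s/m_o$. So $(\psi,\sigma)$ is algebraic over $\mathbb K(m_o)$. Therefore $\mathbb Q(\psi)$ and $\mathbb K$ have equal transcendence degree. By the Jacobian criterion, this degree is the rank of $\nabla\psi(\theta)$.

(b) Take $\sigma$ transcendental over $\mathbb Q(\theta,\theta')$. By the proof of (a), $X$ and $X'$ are generic, $W=W'$, and the sensor masses agree. Choose equal square roots on $S$. Then the moments agree, and Lemma 1(b) gives (3).

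Both $Q\mu$ and $\mu'$ span the $\sigma$-eigenspace of $X'$. They agree at $o$, so they are equal. If $Q$ is diagonal, its diagonal entries are $\pm1$. Then $m'=m$, and (A2) gives $k'=k$.

(c) By (a), the extension $\mathbb Q(\theta)/\mathbb Q(\psi)$ is finite. Each embedding of $\mathbb Q(\theta)$ into $\mathbb C$ over $\mathbb Q(\psi)$ sends $\theta$ to a generic $\theta'$ with the same $\psi$. By (b), $\theta'=\theta$. There is only one embedding, so the extension has degree one. ∎

### C. Proof of Lemma 3

Nonzero power series in $\varepsilon$ are algebraically independent over $\mathbb Q$ whenever their leading coefficients are. Indeed, the terms of lowest order in a polynomial relation would give a relation between the leading coefficients. It therefore suffices to find series, algebraic over $\mathbb K$, whose leading coefficients generate a field of transcendence degree $|V|+|E|$.

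(a) Use the matrix of Appendix A with the given lengths. The function $[(zI-X)^{-1}]_{ss}$ has a pole at $\lambda_v$, with residue $(\phi^v_s)^2/((\phi^v)^{\rm T}\phi^v)$. Both are algebraic over $\mathbb K$. Their leading coefficients are $d_v$ and $\xi_{vs}^2$.

Every edge $e=vv'$, suitably oriented, begins a shortest path from $v$ to some sensor $s$. By (A1), $w_e^2$ equals $\xi_{vs}^2/\xi_{v's}^2$ times a rational function of $d$. So the field of leading coefficients contains all $d_v$ and all $w_e^2$.

(b) Put

$$
X=\begin{bmatrix}X_0&\varepsilon w\\ \varepsilon w^{\rm T}&d\end{bmatrix},
$$

where $X_0\in\mathcal L(G-v)$, the vector $w$ is supported on $\Gamma(v)$, and all free entries are indeterminates. The nonzero moments of $X_0$ are leading coefficients of moments of $X$.

The matrix $R=[(dI-X_0)^{-1}]_{S,\Gamma(v)}$ has full column rank. To see this, set the edge entries outside the given disjoint paths to zero. The rows of $R$ at the ends of these paths then form a diagonal matrix with nonzero diagonal. In particular, $\xi=Rw_{\Gamma(v)}\ne0$.

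There is an eigenvalue $\lambda=d+O(\varepsilon)$ with eigenvector $\mathrm{col}\{\varepsilon(\lambda I-X_0)^{-1}w,\,1\}$. If $\xi_s\ne0$, then $\lambda$ is a pole of $[(zI-X)^{-1}]_{ss}$, and its residue has leading coefficient $\xi_s^2$.

The field of leading coefficients thus contains the moments of $X_0$, the number $d$, and all $\xi_s^2$. By hypothesis, $X_0$ is algebraic over this field. Since $R$ has full column rank, so is $w$.

(c) We use the existence and region properties of Schnyder woods [17], in the following form. Let $a_1,a_2,a_3$ be distinct vertices on the outer face of a 3-connected plane graph. There are spanning trees $T_i$ directed towards $a_i$, $i=1,2,3$, and region vectors $x(v)\in\mathbb Z^3$ with constant coordinate sum, such that:

- Every edge lies in exactly one tree, or in two trees with opposite directions.
- Along an arc of $T_i$, the coordinate $x_i$ increases strictly and the other two do not increase. Both decrease strictly if the edge lies only in $T_i$.

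Set $l_{ab}=\max_i|x_i(a)-x_i(b)|$. Since the coordinate sum is constant, an arc of $T_i$ raises $x_i$ by exactly its length. No other step does so. On an edge in one tree, only that tree's coordinate attains the maximum. On an edge in two trees, their coordinates change by opposite amounts and the third is constant.

Every path from $v$ to $a_i$ therefore has length at least $x_i(a_i)-x_i(v)$, with equality only for the path in $T_i$. By (a), the sensors $a_1,a_2,a_3$ give full rank.

Now take $(G,S)$ as in (c). Add a vertex $s^*$ in the outer face, join it to all sensors, and add the missing edges between cyclically consecutive sensors. The resulting planar graph $G^+$ contains a wheel on $S\cup\{s^*\}$.

After any two vertices are deleted, the rest of the wheel is connected. A component missing the wheel would be a hidden set with at most two neighbours. So $G^+$ is 3-connected. It has a face containing $s^*$ and two sensors, and these three vertices give full rank by the preceding argument. By Lemma 1(c), so does $S\cup\{s^*\}$, and then $(G,S)$ has full rank. ∎

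### D. Proof of Lemma 4

Delete $D$ from $X$ and $\pi(D)$ from $X'$ to obtain $X_0$ and $X_0'$. As $Q$ is orthogonal, it restricts to a map $Q_0:\mathbb C^{V\setminus D}\to\mathbb C^{V\setminus\pi(D)}$. This map fixes the remaining sensors, and $X_0'=Q_0X_0Q_0^{\rm T}$. Thus $X_0$ and $X_0'$ have equal moments on $S\setminus D$.

The second pair has full rank and $X_0'$ is generic. So $X_0'$ is algebraic over these moments, and hence over $\mathbb Q(X_0)$. By Lemma 1(b), $Q_0$ is algebraic over $\mathbb Q(X_0)$ as well.

Let $B=\Gamma(v)\setminus D$ and $B'=\Gamma(\pi(v))\setminus\pi(D)$. For $b\notin B'\cup\pi(D)$, entry $b$ of the identity $QXe_v=\pm X'e_{\pi(v)}$ reads

$$
\sum_{a\in B}(Q_0)_{ba}X_{av}=0.
$$

The numbers $X_{av}$, $a\in B$, are algebraically independent over the algebraic closure of $\mathbb Q(X_0)$. All coefficients in this sum must therefore vanish, which means $Q\mathbb C^B\subseteq\mathbb C^{B'}$. Exchanging $X$ and $X'$ gives equality.

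It follows that $Q$ conjugates $X_{BB}$ to $X'_{B'B'}$. In a triangle-free graph both are diagonal with distinct diagonal entries. So $Q$ sends each $e_a$, $a\in B$, to a multiple of a unit vector. By orthogonality the multiple is $\pm1$. ∎

### E. Proof of Theorem 1

The pair $(G,S)$ has full rank by Lemma 1(c). Given (3) with generic $X,X'$, apply Lemma 4 with $D=\{v\}$ to successive resolved vertices, starting from the sensors. By connectivity, all vertices are resolved.

Since $X'_{\pi(a)\pi(b)}=\pm X_{ab}$, the map $\pi$ is an automorphism fixing every sensor. If it must be the identity, Lemma 2(c) applies. Otherwise a nontrivial such automorphism permutes the components of $\theta$ and leaves $\psi$ unchanged. ∎

### F. Proof of Theorem 2

In each case we show that deleting some sensor leaves a pair of full rank. Then $(G,S)$ has full rank by Lemma 1(c). By Lemma 2(c), it remains to show that every vertex is fixed whenever generic $X,X'\in\mathcal L(G)$ satisfy (3). We may assume $H\neq\emptyset$.

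**(a) Meshes.** In a 4-connected graph with four sensors, every nonempty hidden set has at least four neighbours. Otherwise its neighbours would separate it from some sensor. We first treat the case in which $S$ lies on the boundary.

For every $v$, the pair $(G-v,S\setminus v)$ satisfies Lemma 3(c). By Lemma 4, $Q$ preserves $\mathbb C^{\Gamma(v)}$ whenever $v$ is fixed.

The bounded faces around $v$ arrange $\Gamma(v)$ into a cycle if $v$ is interior, and into a path otherwise. This cycle or path has no chord. A chord $ab$ would give a triangle $vab$ with vertices strictly inside it, and these would form a hidden set with at most three neighbours.

Let $v$ be fixed and put $B=\Gamma(v)$. Let $a^-,a,a^+$ be consecutive in $B$, with $a^-$ and $a$ fixed; the vertex $a^-$ is absent if $a$ is an end of the path. In the identity $QX_{BB}e_a=\pm X'_{BB}e_a$, discard the components along $e_{a^-}$ and $e_a$. This leaves

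$$
X_{a^+a}\,Qe_{a^+}=\pm X'_{a^+a}\,e_{a^+},
$$

so $a^+$ is fixed. Hence all of $\Gamma(v)$ is fixed as soon as it contains two consecutive fixed vertices or a fixed end.

This applies first to an end of the boundary edge inside $S$. Once $v$ and $\Gamma(v)$ are fixed, each neighbour of $v$ lies on a bounded face with three fixed vertices, so the argument applies to that neighbour. By connectivity, all vertices are fixed.

If the boundary is a triangle, regard $G$ as a triangulation of the sphere. Deleting the common edge of the two chosen faces puts $S$ on one face, which can be taken as the outer face. By Lemma 1(c) this does not change the rank conditions, so they hold as before. Each $\Gamma(v)$ is a chordless cycle, since a chord would give a separating triangle. The same propagation starts from a face inside $S$.

**(b) Lattices.** Let $S_0$ be the set of neighbours of the origin, and call $\sum_iv_i$ the height of $v$. Let $I\supseteq S_0$ be a *lower set*, that is, a set closed under decreasing coordinates. We claim that the induced pair $(G[I],S_0)$ has full rank.

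Start from $S_0$, add the origin, and then add the other vertices by increasing height. Lemma 3(b) applies to the origin with paths of length zero.

Let $v$ have height at least two and $j$ nonzero coordinates. For each of the $j$ cyclic shifts of their order, go from $0$ to $v$ by raising these coordinates to their final values one after another. An inner point of such a path determines the shift: its first coordinate is the only positive one whose cyclic predecessor has not reached its final value. So the paths are internally disjoint. With their ends removed, they link the $j$ lower neighbours of $v$ to $S_0$ through earlier vertices. Lemma 3(b) proves the claim.

Suppose that all vertices of height at least $h\ge2$ are resolved and that $\pi$ preserves their heights. This holds at the top height, where the only vertex is a sensor. For $v$ of height $h$, let $D$ consist of $v$ and all higher vertices. Both $V\setminus D$ and $V\setminus\pi(D)$ are lower sets containing $S_0$. By Lemma 4, the lower neighbours of $v$ are resolved and are mapped to height $h-1$. Every vertex of height $h-1$ has an upper neighbour, so the induction continues down to height one. The origin is then fixed by orthogonality.

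Thus $\pi$ is a height-preserving automorphism fixing $S_0$ pointwise. A vertex of height at least two is determined by its lower neighbours, so $\pi$ is the identity.

**(c) Cubic graphs.** Let $S=\{a,b,c\}$ with $ab,bc\in E$. We use the theorem of Mondshein and of Cheriyan and Maheshwari [18], as stated in [19, Definition 9 and Theorem 10]. A 3-connected graph can be built from a cycle containing $ab$ by adding *ears*, which are paths meeting the earlier part exactly in their two ends. This can be done so that $c$ is the only inner vertex of the last ear that has inner vertices, and every other vertex has a neighbour that first appears in a later ear.

Regard the first cycle as an ear attached to $ab$. List $a$ and $b$ first, and then the inner vertices of the ears in order along each ear. The list ends with $c$.

As $G$ is cubic, the earlier neighbours of a hidden vertex are its predecessor on its ear and, if it is the last inner vertex, the far end of that ear. The union of the earlier ears is 2-connected or is the edge $ab$. By Menger's theorem, the two ends of the ear are linked to $\{a,b\}$ within it. Lemma 3(b) now shows that every initial segment containing $a,b$ but not $c$ has full rank with sensors $a,b$.

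Let $D$ be a resolved final segment avoiding $a,b$, starting with $D=\{c\}$. The map $\pi$ preserves adjacency and nonadjacency on $D$, and $G$ is regular. So $G-D$ and $G-\pi(D)$ have equally many edges. The corresponding submatrices of $X$ and $X'$ are generic and have equal moments. Hence $(G-\pi(D),\{a,b\})$ also has full rank.

By Lemma 4, all neighbours of $D$ are resolved. These include the last vertex before $D$, so $D$ can be extended. In the end $\pi$ is an automorphism fixing every sensor, hence the identity.

**(d) Grown networks.** Fix $a\in V$. We build $G-a$ from $S\setminus a$ by adding the hidden vertices $w\ne a$ in increasing order. The set $P(w)\setminus a$ is nonempty because $g\ge2$.

Suppose it is not linked to $S\setminus a$ through earlier vertices other than $a$. Menger's theorem gives a separating set $Y$ of such vertices with $|Y|<|P(w)\setminus a|\le g$. Consider the component of $w$ in $G[\{1,\dots,w\}]-a-Y$. It contains no sensor, and it has at least two vertices because $P(w)\setminus a\not\subseteq Y$. Let $v<v'$ be its two smallest vertices.

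Then $P(v)\subseteq Y\cup\{a\}$, and equality holds by counting. Therefore $P(v')\subseteq P(v)\cup\{v\}$, contrary to (6). So Lemma 3(b) applies at every step, and $(G-a,S\setminus a)$ has full rank.

Now suppose that all vertices before a hidden $v$ are fixed. By Lemma 4, $Q$ preserves $\mathbb C^{\Gamma(a)}$ for each $a\in P(v)$. It also preserves $\mathbb C^{\{v,\dots,n\}}$. By (6), the intersection of these spaces is spanned by $e_v$. Hence $v$ is fixed. ∎

### G. Proof of Corollary 1

A pair $v<w$ violates (6) with probability $(g+1)/\binom{w-1}{g}$. Apply twice the telescoping identity

$$
\sum_{j\ge i}\binom jg^{-1}=\frac g{g-1}\binom{i-1}{g-1}^{-1}.
$$

This gives

$$
\sum_{N<v<w}\binom{w-1}g^{-1}=\frac g{g-2}\binom{N-1}{g-2}^{-1}.
$$

The union bound and Theorem 2(d) complete the proof. ∎

### H. Proof of Proposition 1

The moments are functions of the $n$ eigenvalues of $X$ and of $N$ rows of an orthogonal eigenvector matrix. Such rows form a variety of dimension $Nn-N(N+1)/2$. So full rank requires $|E|\le Nn-N(N+1)/2$. Under the hypothesis, Lemma 2(a) shows that the generic rank of $\nabla\psi$ is less than $n_\theta$.

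By the constant rank theorem and Fubini's theorem, every set of full measure contains distinct generic $\theta,\theta'$ with equal $\psi$. Take $Q$ from Lemma 2(b) and put $T=M'^{-1/2}QM^{1/2}$. For zero initial states, $\delta=0$ and any common input, $q'=Tq$ and the outputs agree. Moreover $T\ne I$, since otherwise $Q$ would be diagonal and $\theta'=\theta$.

The real eigenvectors of $M^{-1}K$ form a basis, so one of them, $q^*$, has $Tq^*\ne q^*$. Let $\omega^2\ge0$ be its eigenvalue. By Lemma 1(a), system (1) is controllable from $u$. Steer it to $(q,\dot q)=(q^*,0)$ at a time $t_1<t_e$, and set $u=0$ afterwards.

This input is not analytic on $(0,t_e)$, so Assumption 3 holds. For $t\ge t_1$ both trajectories are bounded, and

$$
q'(t)-q(t)=(T-I)q^*\cos\omega(t-t_1).\qquad∎
$$

### I. Proof of Lemma 5

Exclude those $\theta$ for which $\chi$ and $\beta_o$ have a common root. By Lemma 2(a), they lie in the zero set of a nonzero polynomial. Also exclude the zeros of $[\mathrm{adj}\{\lambda^2M+K\}]_{or}$ for each eigenvalue $\lambda$ of $\mathcal A_\delta$. Each of these is a nonzero polynomial in $\theta$, since at $M=0$ it is the spanning tree polynomial of $G$.

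Suppose $A_e$ has an eigenvector with eigenvalue $\lambda$ and $q_o=0$. If $x_\delta=0$, then $q\ne0$ and $(\lambda^2M+K)q=0$, so $\chi$ and $\beta_o$ both vanish at $\lambda^2$. Otherwise $\lambda$ is an eigenvalue of $\mathcal A_\delta$, and $(\lambda^2M+K)q=e_rh^{\rm T}x_\delta$ with $h^{\rm T}x_\delta\ne0$. Multiplying by the adjugate shows that its $(o,r)$ entry vanishes. Both cases were excluded, so the Hautus test gives observability.

On $t>0$ we have, in the sense of distributions,

$$
\gamma(p)\chi(p^2)y_s=\gamma(p)\beta_s(p^2)u. \tag{A3}
$$

Hence $(p+1)^\nu$ annihilates the difference between $F_n[y_s]$ and the first sum in (7). This proves (7).

A null vector of the Gramian gives polynomials $a$ and $b_s$ of degree less than $n$, and constants $\tilde c_{sj}$, for which the right side of (7) vanishes on $(0,t_e)$. Applying $(p+1)^\nu$ yields $\gamma(p)a(p^2)y_s=\gamma(p)b_s(p^2)u$. Together with (A3), this gives

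$$
\gamma(p)\,(a\beta_s-b_s\chi)(p^2)\,u=0\quad\text{on }(0,t_e).
$$

By Assumption 3, $a\beta_s=b_s\chi$. For $s=o$, coprimeness and $\deg a<n$ force $a=0$. Then all $b_s$ vanish, and so do all $\tilde c_{sj}$. ∎

### J. Proof of Theorem 3

In addition to the parameters excluded in Lemma 5, exclude those with $\mathcal G(\psi(\theta))=0$. The function $\Delta$ is nondecreasing, and $\Delta(t_e)>0$ by Lemma 5. Since $\mathcal Y=\Delta\psi$, we have $\mathcal M=\Delta^\ell\mathcal G(\psi)$ and $\mathcal Y_\kappa=\mathcal M\kappa$.

Denote estimation errors by a tilde. Then $\dot{\tilde\kappa}=-\mathcal M^2\tilde\kappa$, so for $t\ge t_e$ the error $\tilde\kappa$ decays with rate at least $\Delta^{2\ell}(t_e)\,\mathcal G^2(\psi)>0$. The state error satisfies

$$
\dot{\tilde x}_e=(\hat A_e-\hat LC_e^{\rm T})\tilde x_e+\tilde A_ex_e+\tilde B_eu.
$$

The system matrix is bounded and converges to the Hurwitz matrix $A_e-LC_e^{\rm T}$. The forcing decays exponentially by Assumptions 1 and 2. A quadratic Lyapunov function for the limit matrix then gives exponential decay of $\tilde x_e$. ∎
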